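# How many zeros does an approximate factor model need? Sharp entrywise limits for random idiosyncratic covariances

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how far the entrywise rate $\sqrt{p/n}$ of Poignard and Terada for sparse approximate factor models can be improved. The $n$ observations are Gaussian in dimension $p$, with a fixed number of pervasive factors and bounded loadings. The idiosyncratic covariance is well conditioned and has independent off-diagonal entries. Each is either zero or Gaussian with standard deviation $a\le 1/(100\sqrt p)$, and the means have average size at most $b\le a$ in each row. Each row has about $z$ or more zeros, spread evenly over unknown positions.

For $C\log p\le z\le p/2$ and $n\ge C\log p$, we find the minimax error up to constants on both sides of $n_*=(p\log p)^2/(a^2z^4)$. Below a small multiple of $n_*$ it is $\sqrt{\log p/n}+b+a\sqrt{\log p/p}$, and the unpenalised two-step estimator attains it. Above a large multiple it is $\sqrt{\log p/n}$, attained by an exhaustive search. For $z\le\frac12\log p$, the error does not vanish as $n\to\infty$. We also give corresponding bounds for support recovery.

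## 1. Introduction

Factor models describe the co-movements of many variables by splitting their covariance matrix into a low-rank part $\Lambda\Lambda'$ and an idiosyncratic part $\Psi$. In the approximate factor model of [4], $\Psi$ need not be diagonal, and the two parts are hard to tell apart when $p$ is finite. For this reason the entrywise rate $\sqrt{\log p/n}+p^{-1/2}$ of [9] contains a term that does not decrease with the sample size.

[14] estimated $\Lambda$ by the diagonal quasi-likelihood of [3], and then $\Psi$ by a penalised criterion. Under conditions on incoherence or signal strength, they stated entrywise bounds of order $\sqrt{p/n}$. Their sparsity assumption is unusual. It only asks that the total number $k_0$ of non-zero parameters be below $p(p+1)/2$, so rows of $\Psi$ may be almost full. Their least squares bound involves neither $k_0$ nor a term that survives as $n\to\infty$. Yet their simulations, which draw the non-zero entries at random, show imperfect support recovery even in very large samples.

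We ask how many zeros, and how many observations, any estimator needs to achieve such a rate. We work with Gaussian data and with independent random entries that are zero or Gaussian, the zeros being spread evenly within each row (Assumptions 1–3). The relevant quantity is then the number $z$ of zeros in the fullest row, rather than $k_0$. Our contributions are as follows.

First, the zeros do not improve the minimax rate until $n$ is of order $n_*$. This already holds for matrices with $k_0\le3p^{1+\alpha}$, for any fixed $\alpha>0$.

Second, beyond a multiple of $n_*$ the error is the same, up to constants, as with observed factors. This needs only $C\log p$ zeros per row, and that order is necessary. Across $n_*$, multiplying $n$ by a constant can divide the minimax error by a power of $p$.

Third, take centred entries with the least favourable scale. When $z$ is a large multiple of $\log p$ and $n\ge p^3$, the rate $\sqrt{p/n}$ can be improved only by a factor of order $\sqrt{\log p}$. It can be replaced by $\sqrt{\log p/n}$ at all sample sizes exactly when $z\gtrsim p^{1/4}\sqrt{\log p}$.

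The closest matrix results concern low-rank plus sparse decompositions. [1] obtained minimax bounds with a non-identifiability term. For noiseless data and errors with random symmetric signs, Theorem 2 of [5] gives exact recovery from order $\sqrt p\log^3p$ clean entries per row. [8] treated noisy data and showed that order $\sqrt p$ clean entries per row are necessary under worst-case symmetric errors. Both [5] and [8] use convex programs. We assume instead that the non-zero values have a smooth law, which lets us go down to $\log p$, at the price of an exhaustive search.

The closest scalar problem is to estimate a common mean from $p$ independent observations, of which an unknown $z$ are accurate [6, 7, 13]. The exponent $1/4$ arises there, and the expression $\sqrt p\log^{3/2}p/z^2$ appears in the proof of Lemma 2.3 of [7]. From this literature we borrow the idea of hiding a narrow component under a wide one. Our problem has $pm$ coupled unknowns, no observed regressor, and dependent noise whose law involves $\Psi$. We also allow non-centred entries, and our bounds match in their logarithms. The estimator uses a Fourier device of the kind used in [11] to locate a null component, together with pairwise comparisons in the manner of [18].

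Section 2 sets out the model and the estimators. Section 3 gives the error bounds, Section 4 treats support recovery, and Section 5 lists open questions. Proofs are in Appendix A.

**Notations.** The spectral, Frobenius and entrywise maximum norms are $\|\cdot\|_s$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. The rows of $\Lambda$ and $M$ are $\lambda_k'$ and $\mu_k'$, and $M_J$ consists of the rows in $J$. The characteristic function of a density $f$ is $\hat f$. We put $\delta_n=\sqrt{\log p/n}$. Positive constants $c,C$, and those implied by $\asymp$ and $\gtrsim$, depend only on $m$ and $\kappa$ below, and on $\alpha$ in lower bounds. In every statement, $p$ exceeds such a constant.

## 2. Framework

Given $\Psi_0$, we observe

$$X_t=\Lambda_0F_t+\varepsilon_t,\qquad t=1,\dots,n,\tag{2.1}$$

where all $F_t\sim\mathcal N(0,I_m)$ and $\varepsilon_t\sim\mathcal N(0,\Psi_0)$ are independent, and $m$ is fixed and known. Let $\Sigma_0=\Lambda_0\Lambda_0'+\Psi_0$ and $\hat S=n^{-1}\sum_tX_tX_t'$.

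Fix $\kappa\ge3\sqrt m$. A $q\times m$ matrix $\Lambda$ belongs to $\mathcal L(\kappa)$ if $\max_k\|\lambda_k\|_2\le\kappa$ and $\lambda_{\min}(\Lambda'\Lambda)\ge q/\kappa^2$. These are the loading conditions of [14].

**Assumption 1.** $\Lambda_0\in\mathcal L(\kappa)$ and $\Psi_0=D+N$. The matrix $D$ is non-random and diagonal, with entries in $[1,2]$. The matrix $N$ is symmetric with zero diagonal, is drawn once before the sample, and satisfies $\mathbb P(\|N\|_s>1/2)\le p^{-10}$. On this exceptional event the data are arbitrary.

**Assumption 2.** The $N_{kl}$, $k<l$, are independent. Each is zero with probability $\pi_{kl}$ and otherwise has a density $f_{kl}$. Every row $k$ has a level $z_k\ge z$ such that $\pi_{kl}\le2z_k/p$ for all $l\neq k$, and $\pi_{kl}\ge z_k/p$ for all but at most $p/\log p$ of them. Here $0<z\le p/2$.

**Assumption 3.** $f_{kl}$ is the $\mathcal N(\beta_{kl},a^2)$ density and $\max_kp^{-1}\sum_{l\ne k}|\beta_{kl}|\le b$, where $a>0$ and $0\le b\le a\le1/(100\sqrt p)$.

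**Remark.** Assumption 2 covers every fixed pattern with at most $p/\log p$ non-zero entries per row. It also covers, for each $\alpha\in(0,1]$, the design

$$H=\{1,\dots,\lceil p^\alpha\rceil\},\qquad \pi_{kl}=\begin{cases}z/p&\text{if }k\in H\text{ or }l\in H,\\1&\text{otherwise.}\end{cases}\tag{2.2}$$

For $\alpha=1$ the support is uniformly random. For small $\alpha$ the matrix is sparse in the sense of [14], with $k_0\le3p^{1+\alpha}$. The order $p^{-1/2}$ for $a$ is the largest that a nearly full row can have under bounded eigenvalues.

Probabilities are taken over both $N$ and the sample. The minimax error $\mathcal R(z,a,b)$ is the infimum of the $r$ for which some estimator satisfies $\mathbb P(\|\hat\Psi-\Psi_0\|_{\max}>r)\le1/4$ in every model obeying Assumptions 1–3. It is governed by

$$\rho=b+a\sqrt{\frac{\log p}{p}},\qquad n_*=\frac{(p\log p)^2}{a^2z^4}.$$

We use two estimators. The first is the least squares two-step estimator of [14], without penalty or side constraints:

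$$\hat\Psi^{ls}=\hat S-\tilde\Lambda\tilde\Lambda'.$$

Here $(\tilde\Lambda,\tilde D)$ minimises $\log|\Sigma|+\operatorname{tr}(\hat S\Sigma^{-1})$ over $\Sigma=\Lambda\Lambda'+D_1$, with $\Lambda\in\mathbb R^{p\times m}$ and $D_1$ diagonal with entries in $[1/2,3]$.

The second looks for loadings that leave an excess of residuals near zero. It uses the kernel

$$K(x)=\Big(\frac{\sin x}{x}\Big)^2\cos4x,$$

which responds to an atom but nearly integrates to zero against a smooth density.

Consider data $(y_e)_{e\in\mathcal E}$ and a finite family of candidates $u\in\mathbb R^{\mathcal E}$. Put $\mathcal E(u,v)=\{e:|u_e-v_e|>3h\}$. We call $u$ an *$(h,\eta)$-winner* if

$$\sum_{e\in\mathcal E(u,v)}K\Big(\frac{y_e-u_e}h\Big)>\sum_{e\in\mathcal E(u,v)}K\Big(\frac{y_e-v_e}h\Big)$$

for every candidate $v$ with $|\mathcal E(u,v)|\ge\eta|\mathcal E|$. Any two winners therefore satisfy

$$|\mathcal E(u,v)|<\eta|\mathcal E|.\tag{2.3}$$

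Let $\hat S^{(1)},\hat S^{(2)}$ be the sample covariances of two disjoint subsamples of size $n_1=\lfloor n/2\rfloor$. Put $\eta_2=1/(32\kappa^4)$, $\eta_1=(\eta_2/(240m))^2$ and $h_s=L_s/\sqrt{n_1}$, where the constants $L_1,L_2$ are fixed in the proof. For each $i\le j$, let $V=\{1,\dots,p\}\setminus\{i,j\}$ and proceed as follows.

**Step 1.** The data are $\hat S^{(1)}_{kl}$, for $k<l$ in $V$. The candidates are $(\mu_k'\mu_l)$, where $M$ ranges over a finite $1/n$-net of the $|V|\times m$ matrices in $\mathcal L(2\kappa)$. Let $\hat M$ be an $(h_1,\eta_1)$-winner.

**Step 2.** The data are $\hat S^{(2)}_{ik}$, for $k\in V$. The candidates are $(\mu'\hat\mu_k)$, where $\mu$ ranges over a finite $1/n$-net of the ball of radius $2\kappa$. Let $\hat\mu_i$ be an $(h_2,\eta_2)$-winner, and define $\hat\mu_j$ likewise.

**Step 3.** Set $\hat\Psi^w_{ij}=\hat S_{ij}-\hat\mu_i'\hat\mu_j$.

If there is no winner, any candidate is used. The procedure does not need $z$, $a$ or $b$.

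## 3. Error bounds

We begin with the lower bounds.

**Theorem 3.1.** Fix $\alpha\in(0,1]$ and an estimator $\hat\Psi$. In each of the following cases, there is a model with design (2.2) that satisfies Assumptions 1–3 and in which $\|\hat\Psi-\Psi_0\|_{\max}\ge r$ with probability at least $1/3$:

(i) $n\ge\log p$ and $r=c\delta_n$;

(ii) $z\ge\log p$, $\log p\le n\le cn_*$ and $r=c\rho$;

(iii) $z\le\frac\alpha2\log p$, $n$ is arbitrary and $r=ca/\sqrt p$.

The next result identifies the error of the two-step estimator.

**Proposition 3.2.** Suppose Assumption 1 holds and $n\ge C\log p$. Put $\rho_N=p^{-1}\|ND^{-1}\Lambda_0\|_{\max}$. With probability at least $1-1/p$,

$$c\rho_N-C\delta_n\le\|\hat\Psi^{ls}-\Psi_0\|_{\max}\le C(\rho_N+\delta_n).$$

**Remark.** The quantity $\rho_N$ does not depend on $n$. It comes from the first step, and corresponds to the term $p^{-1/2}$ in Assumption 4 of [14]. Their proofs absorb this term into $\sqrt{p/n}$, which is not possible for arbitrarily large $n$.

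The estimator $\hat\Psi^w$ removes this error. Its guarantee needs neither Gaussian entries nor a bound on their means beyond Assumption 1.

**Theorem 3.3.** Suppose Assumptions 1 and 2 hold and that, for some $a\le p^{-1/2}$ and all $k<l$,

$$\sup_xf_{kl}(x)\le1/a,\qquad \sup_{|\omega|\ge c\sqrt n}|\hat f_{kl}(\omega)|\le cz/p.\tag{3.1}$$

If $z\ge C\log p$ and $n\ge\max(2p,Cn_*)$, then $\|\hat\Psi^w-\Psi_0\|_{\max}\le C_0\delta_n$ with probability at least $1-1/p$, where $C_0=C_0(m,\kappa)$.

**Remark.** The simulations of [14] use uniform non-zero entries. For the uniform law on $[-a,a]$, condition (3.1) holds once $n\ge Cp^2/(az)^2$.

Together these results give the minimax error.

**Corollary 3.4.** Under Assumptions 1–3, with $z\ge C\log p$ and $n\ge C\log p$,

$$\mathcal R(z,a,b)\asymp\begin{cases}\delta_n+\rho&\text{if }n\le cn_*,\\ \delta_n&\text{if }n\ge Cn_*.\end{cases}$$

The upper bound $C(\delta_n+\rho)$ holds for all $n\ge C\log p$ and is attained by $\hat\Psi^{ls}$.

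For example, let $a=b\asymp p^{-1/2}$ and $z=p^{1/4}$. The minimax error stays of order $p^{-1/2}$ from $n\asymp p\log p$ to $n\asymp p^2\log^2p$, so the rate of [9] is optimal in this range. It then drops to order $1/(p\sqrt{\log p})$.

The bounds of [14] do not involve the scale of the entries, so we also take the least favourable $a$.

**Corollary 3.5.** Under the conditions of Corollary 3.4, with suprema over $0<a\le1/(100\sqrt p)$,

$$\sup_a\mathcal R(z,a,0)\asymp\delta_n+\min\Big\{\frac{\sqrt{\log p}}p,\ \sqrt{\frac pn}\,\frac{\log^{3/2}p}{z^2}\Big\},$$

$$\sup_a\mathcal R(z,a,a)\asymp\delta_n+\min\Big\{\frac1{\sqrt p},\ \frac{p\log p}{z^2\sqrt n}\Big\}.$$

**Remark.**

(i) With Theorem 3.1(iii), this gives the order of $z$ that is necessary and sufficient for a rate to be attainable for every $a$ and every $n\ge C\log p$.

| Entries | Rate $\sqrt{p/n}$ | Rate $\sqrt{\log p/n}$ |
|---|---|---|
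| Centred, $b=0$ | $\log p$ | $p^{1/4}\log^{1/2}p$ |
| Non-centred, $b=a$ | $p^{1/4}\log^{1/2}p$ | $p^{1/2}\log^{1/4}p$ |

(ii) The lower bounds concern guarantees that are uniform over Assumptions 1–3. We impose neither the incoherence condition of [14] nor their condition on the smallest non-zero entry.

## 4. Support recovery

Non-zero entries can be arbitrarily small here, so we measure a selection rule by the signal level that it is sure to detect. A set $\hat{\mathcal A}$ of off-diagonal pairs is *$\gamma$-correct* if

$$\{kl:|N_{kl}|>\gamma\}\subseteq\hat{\mathcal A}\subseteq\{kl:N_{kl}\ne0\}.$$

If an estimator has entrywise error at most $r$, its entries exceeding $r$ in absolute value form a $2r$-correct set. Under Assumptions 1–3, thresholding $\hat\Psi^{ls}$ thus achieves the level $C(\delta_n+\rho)$. When $\rho$ dominates, this is optimal below $n_*$.

**Theorem 4.1.** Fix $\alpha\in(0,1]$. Suppose $z\ge\log p$, $n\le cn_*$ and $\rho\ge C\delta_n$. For every selection rule, there is a model with design (2.2), satisfying Assumptions 1–3, in which the rule is $c\rho$-correct with probability at most $1/4$.

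Above $n_*$ the term $\rho$ disappears. Let $\hat\Psi^{th}$ be $\hat\Psi^w$ with its off-diagonal entries of absolute value at most $C_0\delta_n$ set to zero.

**Corollary 4.2.** Under the conditions of Theorem 3.3, with probability at least $1-1/p$, the off-diagonal support of $\hat\Psi^{th}$ is $2C_0\delta_n$-correct and

$$\|\operatorname{vech}(\hat\Psi^{th}-\Psi_0)\|_2\le2C_0\delta_n\sqrt{k_0},\qquad\|\operatorname{vech}(\hat\Psi^{th}-\Psi_0)\|_1\le2C_0\delta_nk_0.$$

The support is recovered exactly with probability at least $1-1/p-4C_0\delta_n\mathbb E[k_0]/a$.

**Remark.** For fixed large $p$, the last bound tends to $1-1/p$ as $n\to\infty$. This holds even when only order $p\log p$ entries of $\Psi_0$ are zero.

## 5. Discussion

Under Assumptions 1–3, the two-step method of [14] is rate-optimal without any penalty up to the sample size $n_*$. Beyond it, a logarithmic number of zeros per row is enough to remove the cost of the latent factors.

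Several questions remain open. We do not know whether a polynomial-time estimator can achieve the drop at $n_*$, nor whether the drop occurs at a sharp constant. The proof of Theorem 3.3 uses Gaussian observations, and its second step uses the even spread of the zeros within each row. We have not determined whether either condition is necessary.

## Appendix A: Technical appendix

### A.1. Intermediary results

We use Gaussian concentration and the inequalities of Bernstein, Hoeffding and Fano; see [16]. In particular:

- An $n\times q$ standard Gaussian matrix with $q\le n$ has norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$.
- For $n\ge\log p$, the sample covariances of at most $2p$ jointly Gaussian variables with bounded variances are all within $C\delta_n$ of their means, with probability at least $1-p^{-10}$.

We also use Warren's theorem [17] in the form given in [10]: $T\ge d$ polynomials of degree at most two on $\mathbb R^d$ realise at most $(16eT/d)^d$ sign vectors in $\{-1,0,1\}^T$.

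Write $K=K_+-K_-$, where $K_+(x)=(x^{-1}\sin x\cos2x)^2$ and $K_-(x)=(x^{-1}\sin x\sin2x)^2$. The functions $\sqrt{K_\pm}$ are 3-Lipschitz, and $K_\pm(x)\le\min(1,x^{-2})$.

The function $(\sin x/x)^2$ is the characteristic function of the triangular law on $[-2,2]$. Hence $K$ is the characteristic function of a law on $\{2\le|u|\le6\}$, and $K_\pm$ are Fourier transforms of signed measures on $[-6,6]$ of total variation at most one. In particular,

$$K(x)\ge0.9\ \text{ for }|x|\le1/20,\qquad K(x)\le1/4\ \text{ for }|x|\ge2.\tag{A.1}$$

If $M\in\mathcal L(2\kappa)$ has $q$ rows and $T$ omits at most $\eta_2q$ of them, then

$$\lambda_{\min}(M_T'M_T)\ge q/(8\kappa^2).\tag{A.2}$$

The first lemma is a robust form of the row-deletion argument of [2].

**Lemma A.1.** Let $M,\Lambda\in\mathcal L(2\kappa)$ have $q\ge p-2$ rows, and let $h\le1$. Suppose $|\mu_k'\mu_l-\lambda_k'\lambda_l|\le3h$ for all but $\eta_1q^2/2$ pairs $k<l$. Then there is a matrix $B$ with $\|B'B-I\|_s\le Ch$ such that $\|\mu_k-B\lambda_k\|_2\le Ch$ for all but $2m\sqrt{\eta_1}q$ rows.

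*Proof.* By (A.2) and the Cauchy–Binet formula, any set omitting at most $\eta_2q$ indices contains an $m$-set $J$ with $|\det M_J|\ge(8\kappa^2)^{-m/2}$. Then $\|M_J^{-1}\|_s\le C$. The same holds for $\Lambda$. All sets to which we apply this fact omit fewer than $\eta_2q$ indices.

Call the exceptional pairs, and the pairs $(k,k)$, bad. Call an index regular if it has at most $\sqrt{\eta_1}q+1$ bad partners. At most $\sqrt{\eta_1}q$ indices are not regular.

Choose $J$ among the regular indices with $\|M_J^{-1}\|_s\le C$, and put $B=M_J^{-1}\Lambda_J$. The set $T$ of indices with no bad partner in $J$ omits at most $2m\sqrt{\eta_1}q$ indices. For $k\in T$ we have $\|M_J\mu_k-\Lambda_J\lambda_k\|_2\le Ch$, and so $\|\mu_k-B\lambda_k\|_2\le Ch$.

Next choose $J_1\subseteq T$ among the regular indices, and $J_2\subseteq T$ among those with no bad partner in $J_1$, so that $\Lambda_{J_1}^{-1}$ and $\Lambda_{J_2}^{-1}$ are bounded. Then

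$$\Lambda_{J_1}(B'B-I)\Lambda_{J_2}'=M_{J_1}M_{J_2}'-\Lambda_{J_1}\Lambda_{J_2}'+O(h)=O(h).\qquad\square$$

The second lemma shows that the kernel sums see only the zeros of $N$, uniformly over the candidates. Its setting is as follows.

Let $\mathcal E$ be a set of pairs, of which at most a fraction $2/\log p$ have $\pi_e<z/p$. Given $N$ with $\|N\|_s\le1/2$, let $(U_e)_{e\in\mathcal E}$ be distinct off-diagonal entries of the sample covariance of $n\ge p$ i.i.d. centred Gaussian vectors, with $\mathbb E[U_e\mid N]=N_e$. These vectors have dimension at most $p$. Their covariance has a non-random diagonal and norm at most $\kappa^2+3$.

Let $\Delta_e,\Gamma_e$ be fixed polynomials of degree at most two on $\mathbb R^d$, where $1\le d\le10m|\mathcal E|/p$. Put

$$h=L/\sqrt n,\qquad\mathcal E_\theta=\{e:|\Gamma_e(\theta)|>3h\},\qquad\Pi_\theta=\sum_{e\in\mathcal E_\theta}\pi_e.$$

**Lemma A.2.** There is $L_0=L_0(\kappa)\ge1$ with the following property. Fix $L\ge L_0$ and $\eta>0$. Suppose Assumption 2 and (3.1) hold with $a\le p^{-1/2}$, and that $z\ge C\log p$ and $n\ge Cn_*$, where $c$, $1/C$ and $1/p$ are small enough in terms of $m,\kappa,L,\eta$. Outside an event of probability $p^{-4}$, $\|N\|_s\le1/2$ implies

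$$\Big|\sum_{e\in\mathcal E_\theta}K\Big(\frac{U_e-\Delta_e(\theta)}h\Big)-\sum_{e\in\mathcal E_\theta}\pi_eK\Big(\frac{\Delta_e(\theta)}h\Big)\Big|\le\frac{\Pi_\theta}{10}\tag{A.3}$$

for every $\theta$ with $|\mathcal E_\theta|\ge\eta|\mathcal E|$.

*Proof.* Let $v_e$ be the product of the two variances associated with $e$, and let $\xi\sim\mathcal N(0,1)$. Define

$$k_e^\pm(s,\Delta)=\mathbb EK_\pm\Big(\frac{s+\xi\sqrt{(v_e+s^2)/n}-\Delta}{h}\Big),$$

$$F^\pm=\sum_{\mathcal E_\theta}K_\pm\Big(\frac{U_e-\Delta_e}h\Big),\qquad G^\pm=\sum_{\mathcal E_\theta}k_e^\pm(N_e,\Delta_e).$$

Put $x=d\log p$ and $y=|\mathcal E|/\sqrt n$.

*(a) Discretisation.* Given $N$, call two values of $\theta$ equivalent if they give the same $\mathcal E_\theta$ and place each $(N_e-\Delta_e)/h$ in the same cell of the partition of $\mathbb R$ by $p^{-3}\mathbb Z\cap[-p^4,p^4]$. This involves at most $p^{10}$ polynomials, so there are at most $p^{11d}$ classes.

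Both $K_\pm((U_e-\Delta)/h)$ and $k_e^\pm(N_e,\Delta)$ are $6/h$-Lipschitz in $\Delta$. For $w\ne0$ and any $\sigma$, we have $\mathbb EK_\pm(w+\sigma\xi)\le4/w^2+C/|w|$, because a centred normal density at $u$ is at most $1/|u|$. Thus $G^\pm$ varies by at most one within a class. So does $F^\pm$ on the event $\max_e|U_e-N_e|\le ph$, which has conditional probability at least $1-p^{-10}$.

*(b) Sampling noise.* Condition on $N$. Then $U_e-N_e$ is an average of $n$ i.i.d. centred variables with variance $v_e+N_e^2$ and bounded third absolute moment. At frequencies $|\omega|\le6/h\le6\sqrt n$, its characteristic function differs from the matching normal one by at most $C|\omega|^3/n^2\le C/\sqrt n$. The Fourier representation of $K_\pm$ gives

$$|\mathbb E[F^\pm\mid N]-G^\pm|\le Cy.$$

The vector $U$ is a $C/\sqrt n$-Lipschitz function of the underlying standard Gaussian matrix $Z$ on the convex set $\{\|Z\|_s\le3\sqrt n\}$. Also, $\sqrt{F^\pm}$ is a $3/h$-Lipschitz function of $U$. Replace $Z$ by its Euclidean projection on this set. This changes $Z$ with probability at most $e^{-n/2}$, changes $\mathbb E[F^\pm\mid N]$ by at most one, and makes $\sqrt{F^\pm}$ a $C$-Lipschitz function.

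Gaussian concentration now shows that $\sqrt{F^\pm}$ is within $C\sqrt x$ of its root mean square, simultaneously for one representative of each class. By (a), with conditional probability at least $1-p^{-5}$,

$$|F^\pm-G^\pm|\le C\big(\sqrt{xG^\pm}+x+y\big)\quad\text{for all }\theta.\tag{A.4}$$

*(c) Randomness of $N$.* We symmetrise as in the relative deviation bounds of [15]. Let $G$ be $G^+$ or $G^-$, and let $G^\circ$ be computed from an independent copy $N^\circ$. The summands are independent and lie in $[0,1]$, so $\operatorname{Var}G\le\mathbb EG$. Hence $\mathbb P(|\sqrt{G^\circ}-\sqrt{\mathbb EG}|>2)\le1/4$ for each $\theta$, and

$$\mathbb P\big(\sup_\theta|\sqrt G-\sqrt{\mathbb EG}|>t+2\big)\le\tfrac43\,\mathbb P\big(\sup_\theta|\sqrt G-\sqrt{G^\circ}|>t\big).$$

Condition on the unordered pairs $\{N_e,N_e^\circ\}$. Then $G-G^\circ$ is a Rademacher sum whose squared coefficients add up to at most $G+G^\circ$. Since $|\sqrt G-\sqrt{G^\circ}|\le|G-G^\circ|/\sqrt{G+G^\circ}$, Hoeffding's inequality gives the tail bound $2e^{-t^2/2}$ for each $\theta$. Apply the discretisation in (a) to $N$ and $N^\circ$ together. With probability at least $1-p^{-5}$,

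$$\sup_\theta|\sqrt{G^\pm}-\sqrt{\mathbb EG^\pm}|\le C\sqrt x.\tag{A.5}$$

*(d) Expectations.* For $|\xi|\le\sqrt n/2$, the map $s\mapsto s+\xi\sqrt{(v_e+s^2)/n}$ has derivative at least $1/2$. Since $f_e\le1/a$,

$$\mathbb EG^\pm\le\Pi_\theta+C|\mathcal E|h/a+Cy.$$

Let $k_e=k_e^+-k_e^-$. The Fourier representation of $K$ gives $|k_e(0,\Delta)-K(\Delta/h)|\le18v_e/L^2$. This is at most $1/20$ if $L_0$ is large. For the continuous part, we have

$$\int f_e(s)e^{i\omega s-\omega^2s^2/(2n)}ds=\mathbb E\hat f_e\big(\omega(1+\xi/\sqrt n)\big).$$

Only frequencies $|\omega|\ge2/h$ occur. With $\varphi=\max_e\sup_{|\omega|\ge1/h}|\hat f_e(\omega)|$, it follows that

$$\Big|\int f_e(s)k_e(s,\Delta)\,ds\Big|\le\varphi+2e^{-n/8}.$$

Combining these bounds with (A.4) and (A.5), the left side of (A.3) is at most

$$\Pi_\theta/20+|\mathcal E|\varphi+C\big(\sqrt{x\Pi_\theta}+\sqrt{x|\mathcal E|h/a}+x+y\big).$$

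We have $\Pi_\theta\ge\eta|\mathcal E|z/(2p)$ and $x\le10m|\mathcal E|\log p/p$. After division by $\Pi_\theta$, the terms other than the first are therefore bounded by a multiple, depending on $m,\kappa,L,\eta$, of

$$\frac{p\varphi}z+\sqrt{\frac{\log p}z}+\Big(\frac{n_*}n\Big)^{1/4}+\frac p{z\sqrt n}.$$

The last term is at most $(n_*/n)^{1/4}$, because $a\le p^{-1/2}$ and $n\ge p$. The hypotheses make all four terms as small as required. $\square$

### A.2. Proofs

**Proof of Theorem 3.1.** Let the rows of $\Lambda$ run cyclically through the standard basis of $\mathbb R^m$. Then $\Lambda\in\mathcal L(\kappa/2)$, and the perturbations of $\Lambda$ used below lie in $\mathcal L(\kappa)$.

In all our lower bound models, either $\beta=0$, or $\beta$ is supported on one row and column and has entries bounded by $b$. Given the zero pattern, the centred part of $N$ is $a$ times a conditional expectation of a Gaussian orthogonal ensemble matrix. By Jensen's inequality its expected largest eigenvalue is at most $2a\sqrt p$. Gaussian concentration then gives

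$$\mathbb P(\|N\|_s>0.04)\le\mathbb P\big(\|N\|_s>(3a+b)\sqrt p\big)\le2e^{-p/4}.\tag{A.6}$$

(i) Take loadings $\Lambda$, $\beta=0$ and $D=I+\tau e_ie_i'$, where $\tau=\delta_n/3$ and $i$ is uniform on $\{1,\dots,p\}$. Reveal $N$. When $\|N\|_s\le1/2$, the Kullback–Leibler divergence from the model with $D=I$ is at most $n\tau^2$. By Fano's inequality, every guess of $i$ is wrong with probability at least $8/9-o(1)$. An estimator with error below $\tau/2$ determines $i$.

(ii) If $\rho<C\delta_n$, use (i). Otherwise threshold the estimator and apply Theorem 4.1, which is proved below.

(iii) Let $\tau=a/(20\sqrt p)$ and $\beta=0$. Draw independent uniform signs $\zeta_k$, and take loadings $\lambda_k^\zeta=\lambda_k+\zeta_k\tau e_1$. Put $D_{kk}=3/2+\|\lambda_k\|_2^2-\|\lambda_k^\zeta\|_2^2$, so that the diagonal of $\Sigma_0$ does not depend on $\zeta$.

A row in $H$ has no zero with probability $u=(1-z/p)^{p-1}\ge p^{-\alpha/2}/2$. Two such rows both have none with probability $u^2/(1-z/p)$. By Chebyshev's inequality, a row without zeros exists with probability $1-o(1)$. Let $i$ be the first one.

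Reveal the zero pattern, $\Sigma_0$, and all signs except $\zeta_i$. Outside the event in (A.6), the sample can be generated from $\Sigma_0$. The only information about $\zeta_i$ then lies in the independent variables $\Sigma_{0,ik}\sim\mathcal N(\lambda_i^{\zeta\prime}\lambda_k^\zeta,a^2)$, $k\ne i$.

The two possible joint laws have divergence at most $8p\tau^2/a^2=0.02$. By Pinsker's inequality, every guess of $\zeta_i$ is wrong with probability at least $0.45$. Given what was revealed, the two possible values of $\Psi_0$ differ by at least $\tau$ in some entry. So the error is at least $\tau/2$ with probability at least $0.45-o(1)$. $\square$

**Proof of Proposition 3.2.** Write $\Lambda=\Lambda_0$, and put

$$W=\hat S-\Sigma_0,\qquad\Delta=\tilde\Lambda\tilde\Lambda'-\Lambda\Lambda',\qquad\Gamma=\hat S-\tilde\Lambda\tilde\Lambda'-\tilde D.$$

Work on the event where $\|N\|_s\le1/2$ and $\|W\|_{\max}\le C\delta_n$. Since $\hat\Psi^{ls}-\Psi_0=W-\Delta$, it is enough to study $\Delta$.

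By the classical solution for fixed variances [12], $\tilde D^{-1/2}\tilde\Lambda\tilde\Lambda'\tilde D^{-1/2}$ is obtained from $Y=\tilde D^{-1/2}\hat S\tilde D^{-1/2}-I$ by keeping the positive parts of its $m$ largest eigenvalues. Hence $\Gamma\tilde D^{-1}\tilde\Lambda=0$.

The matrix $Y$ is within $C(1+p\delta_n)$ of $\tilde D^{-1/2}\Lambda\Lambda'\tilde D^{-1/2}$ in spectral norm. Weyl's inequality gives $\|\Delta\|_s\le C(1+p\delta_n)\le p/(2\kappa^2)$. So all singular values of $\tilde\Lambda$ are of order $\sqrt p$.

Let $Q=(\tilde\Lambda'\tilde D^{-1}\tilde\Lambda)^{-1}$, $w=\tilde D^{-1}\tilde\Lambda Q$ and $B=\Lambda'w$. Then $\tilde\Lambda'w=I$ and $\|w\|_F\le C/\sqrt p$, so the entries of $w$ have bounded absolute sum. Moreover,

$$R:=\Delta w=\tilde\Lambda-\Lambda B=(N+D-\tilde D+W)w.\tag{A.7}$$

Thus $r=\|R\|_{\max}$ satisfies $r\le C(p^{-1/2}+\delta_n)$ and $r\le C\|\Delta\|_{\max}$. From $I=B'B+w'R$ we get $\|BB'-I\|_s\le Cr$. Expanding $\tilde\Lambda=\Lambda B+R$ now gives $\|\Delta\|_{\max}\le Cr$.

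By the Woodbury identity and $\Gamma\tilde D^{-1}\tilde\Lambda=0$, the derivative of the criterion in the $k$th variance is $-\Gamma_{kk}/\tilde D_{kk}^2$. We have $\Gamma_{kk}=D_{kk}-\tilde D_{kk}+O(r+\delta_n)$, so the sign of this derivative rules out both endpoints of $[1/2,3]$. Hence $\Gamma_{kk}=0$ and $\|\tilde D-D\|_{\max}\le C(r+\delta_n)$.

It follows that $\|w-D^{-1}\Lambda BQ\|_{\max}\le C(r+\delta_n)/p$. The rows of $N$ have $\ell_1$ norm at most $\sqrt p$, so (A.7) yields

$$\|R-ND^{-1}\Lambda BQ\|_{\max}\le Cr/\sqrt p+C\delta_n.$$

The matrix $pBQ$ and its inverse are bounded. Therefore $c\rho_N-C\delta_n\le r\le C(\rho_N+\delta_n)$. $\square$

**Proof of Theorem 3.3.** Fix $i\le j$, and write $n$ for $n_1$, which only changes constants. Here $\lambda_k'$ is the $k$th row of $\Lambda_0$. We prove the bound for entry $(i,j)$ with failure probability $O(p^{-4})$. A union bound then finishes the proof.

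*Step 1.* With sums over the first subsample, put

$$A=\frac1n\sum_tF_tF_t',\qquad g_k=A^{-1/2}\frac1n\sum_tF_t\varepsilon_{tk},\qquad U_{kl}=\frac1n\sum_t\varepsilon_{tk}\varepsilon_{tl},$$

and $\bar\lambda_k=A^{1/2}\lambda_k+g_k$. Then

$$\hat S^{(1)}_{kl}=\bar\lambda_k'\bar\lambda_l-g_k'g_l+U_{kl}.$$

Given $N$ and the factors, the $g_k$ are jointly Gaussian with covariance $\Psi_0\otimes I_m/n$. With the required probability,

$$\|A-I\|_s+\max_k\|g_k\|_2\le C\delta_n,\qquad\sum_k\|g_k\|_2^2\le Cp/n.\tag{A.8}$$

In particular $\bar\Lambda_V\in\mathcal L(2\kappa)$. Let $M^*$ be a nearest point of the net, and take $L_1=L_0$.

The residual of a candidate $M$ is $U_{kl}-\Delta_{kl}$, where $\Delta_{kl}=\mu_k'\mu_l-\bar\lambda_k'\bar\lambda_l+g_k'g_l$. For $M^*$ we have $|\Delta_{kl}|\le C\log p/n\le h_1/20$. For a rival $M$, we therefore have $|\Delta_{kl}|\ge2h_1$ on its disagreement set with $M^*$.

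Apply Lemma A.2 to each of the two residuals, with $\theta=(M,M^*,\bar\Lambda_V,(g_k)_{k\in V})$ and $\Gamma_{kl}=\mu_k'\mu_l-\mu_k^{*\prime}\mu_l^*$. The lemma is uniform in $\theta$, so $\theta$ may depend on the data. By (A.1), on any disagreement set of relative size at least $\eta_1$, the sum for $M^*$ is at least $0.8\Pi_\theta$ and the rival's is at most $0.35\Pi_\theta$. So $M^*$ is a winner.

By (2.3), Lemma A.1 applies to $\hat M$ and $M^*$ and supplies a matrix $B$. Put $B_1=BA^{1/2}$. By (A.8), at most $\sqrt{\eta_1}p$ indices have $\|g_k\|_2>C\eta_1^{-1/4}n^{-1/2}$. Hence there is a set $V_0$ with $|V_0|\le3m\sqrt{\eta_1}p$ such that

$$\|B_1'B_1-I\|_s\le C\delta_n,\qquad\|\hat\mu_k-B_1\lambda_k\|_2\le C/\sqrt n\quad(k\in V\setminus V_0).\tag{A.9}$$

*Step 2.* With sums over the second subsample, put $\ell_i=n^{-1}\sum_tX_{ti}F_t$ and $U_{ik}=n^{-1}\sum_tX_{ti}\varepsilon_{tk}$. Then $\hat S^{(2)}_{ik}=\ell_i'\lambda_k+U_{ik}$, and $\|\ell_i-\lambda_i\|_2\le C\delta_n$ with the required probability. Let $\mu^*$ be a net point nearest to $(B_1')^{-1}\ell_i$.

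The residual of a candidate $\mu$ is $U_{ik}-\Delta_k$, where $\Delta_k=\mu'\hat\mu_k-\ell_i'\lambda_k$. By (A.9), we can fix $L_2\ge L_0$ so that $|\Delta_k|\le h_2/20$ for $\mu=\mu^*$ and $k\notin V_0$.

We next check that Lemma A.2 applies. The matrix $\hat M$ depends only on the first subsample of the variables in $V$. On $\{\|N\|_s\le1/2\}$, the law of these data depends on $N$ only through $N_{VV}$. We may arrange the same on the exceptional event, at a cost of $p^{-10}$. Then $\hat M$ is independent of $(N_{ik})_{k\in V}$, and it is independent of the second subsample given $N$.

We can thus condition on $\hat M$ and apply the lemma to the Gaussian vectors $(X_{ti},(\varepsilon_{tk})_{k\in V})$, with $\theta=(\mu,\mu^*,\ell_i)$ and $\Gamma_k=(\mu-\mu^*)'\hat\mu_k$.

If a disagreement set has relative size at least $\eta_2$, Assumption 2 gives

$$\Pi_\theta\ge\eta_2z_i/2,\qquad\sum_{k\in V_0}\pi_{ik}\le6m\sqrt{\eta_1}\,z_i\le\Pi_\theta/20.$$

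By (A.1), (A.3) and $|K|\le1$, the sum for $\mu^*$ is at least $(0.9\times0.95-0.05-0.1)\Pi_\theta>0.7\Pi_\theta$. The rival's sum is at most $0.4\Pi_\theta$. So $\mu^*$ is a winner, and (2.3) together with (A.2) gives $\|\hat\mu_i-\mu^*\|_2\le Ch_2$.

*Step 3.* The same argument applies to $j$, with the same $B_1$. Hence

$$\hat\mu_i'\hat\mu_j=\ell_i'(B_1'B_1)^{-1}\ell_j+O(n^{-1/2})=\lambda_i'\lambda_j+O(\delta_n).$$

Since $|\hat S_{ij}-\Sigma_{0,ij}|\le C\delta_n$, the bound follows. $\square$

**Proof of Corollary 3.4.** The lower bounds are Theorem 3.1(i) and (ii).

Given the zero pattern, each entry of $p^{-1}ND^{-1}\Lambda_0$ is Gaussian, with mean at most $\kappa b$ in absolute value and variance at most $\kappa^2a^2/p$. So $\rho_N\le C\rho$ with probability at least $1-1/p$. Proposition 3.2 then gives the upper bound $C(\delta_n+\rho)$.

Now let $n\ge Cn_*$, and let $C_1$ be a large constant. If $a^2n\le C_1\log p$, then $\rho\le2a\le C\delta_n$ and the previous bound suffices. Otherwise $n\ge2p$, and (3.1) holds because $|\hat f_{kl}(\omega)|=e^{-a^2\omega^2/2}$. So Theorem 3.3 applies. $\square$

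**Proof of Corollary 3.5.** Put $a_n=p\log p/(z^2\sqrt n)$, so that $n/n_*=(a/a_n)^2$. For $a\ge Ca_n$ the error is $O(\delta_n)$, and for smaller $a$ it is $O(\delta_n+\rho)$. The choice $a=c\min(a_n,p^{-1/2})$ gives the matching lower bounds. $\square$

**Proof of Theorem 4.1.** Since $2a\ge\rho\ge C\delta_n$, we have $a\sqrt n\ge1$ and $n\ge p$.

*(a) The hypotheses.* Take $\Lambda$ as in the proof of Theorem 3.1, and let the $D_{kk}$ be independent and uniform on $[1,2]$. For a small constant $c_1\le1$, put

$$\tau=c_1\max\big(b,\ a\sqrt{\log p/p}\big),\qquad s_k=\tau e_1'\lambda_k\in\{0,\tau\}.$$

Under $P_0$, the loadings are $\Lambda$ and $\beta=0$. Under $P_i$, for $i\in H$, replace $\lambda_i$ by $\lambda_i+\tau e_1$. If $b\ge a\sqrt{\log p/p}$, also set $\beta_{ik}=\beta_{ki}=-s_k$ for $k\ne i$. Otherwise keep $\beta=0$. By (A.6), every value of $D$ gives an admissible model.

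We claim that every event $E$ determined by the sample satisfies

$$P_i(E)\le\tfrac15+|H|^{1/4}\sqrt{P_0(E)+e^{-cp}}+e^{-cp}.\tag{A.10}$$

*(b) Reduction to one row.* Let $\Xi$ be the covariance of the variables other than $i$, and let $X_{-i}$ be their $n\times(p-1)$ data matrix. Put $y_k=\Sigma_{0,ik}-\lambda_i'\lambda_k$ and $\pi=z/p$. The $y_k$ are independent of each other and of $\Xi$. Their laws under $P_0$ and $P_i$ are respectively

$$\pi\delta_{\{0\}}+(1-\pi)\mathcal N(0,a^2)\qquad\text{and}\qquad\pi\delta_{\{s_k\}}+(1-\pi)\mathcal N(s_k+\beta_{ik},a^2),$$

where $\delta_{\{s\}}$ is the point mass at $s$. Given $\Sigma_0$ and $X_{-i}$, the $i$th data column has law

$$\mathcal N\big(X_{-i}\Xi^{-1}(\Lambda_{-i}\lambda_i+y),\ vI_n\big),\qquad v=\min\{x'\Sigma_0x:x_i=1\}.\tag{A.11}$$

Consider the event where $\|N\|_s\le0.04$ and $\|X_{-i}\Xi^{-1}\|_s^2\le18n$. It has probability at least $1-e^{-cp}$. On this event $v\ge D_{ii}-0.04$. Also $v\le D_{ii}+C/\sqrt p$, because some $x$ with $x_i=1$ and $\|x-e_i\|_2\le C/\sqrt p$ is orthogonal to the loading columns.

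Under either hypothesis, $v-D_{ii}$ is a function of $(\Xi,y)$. So on this event the conditional density of $v$ given $(\Xi,X_{-i},y)$ equals one on $[1.1,1.9]$.

For $j\in\{0,i\}$, define a law $\tilde P_j$ of the sample as follows. Draw $\Xi$, $X_{-i}$ and $y$ as above, and use (A.11) with an independent $v$ that is uniform on $[1.1,1.9]$. Output zero instead if the part of $N$ outside row and column $i$ has norm above $1/2$, or if $\|X_{-i}\Xi^{-1}\|_s^2>18n$. Then

$$0.8\tilde P_j(E)-e^{-cp}\le P_j(E)\le0.8\tilde P_j(E)+0.2+e^{-cp}.\tag{A.12}$$

*(c) The divergence.* Let $\sigma^2=1/(18n)$ and $\xi\sim\mathcal N(0,I_{p-1})$. Under $\tilde P_j$, the column (A.11) can be generated by replacing $y$ with $y+\sigma\xi$ and adding Gaussian noise with covariance $vI_n-\sigma^2X_{-i}\Xi^{-2}X_{-i}'\succeq0$. So $\tilde P_0$ and $\tilde P_i$ are obtained from the two laws of $y+\sigma\xi$ by the same Markov kernel.

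Let $\phi_s$ be the $\mathcal N(0,s^2)$ density, and put $\tilde a^2=a^2+\sigma^2\le2a^2$. Under $P_0$, the density of $y_k+\sigma\xi_k$ is at least $\phi_{\tilde a}/2$. For $|s|\le a$,

$$\int\frac{\phi_\sigma(u-s)^2}{\phi_{\tilde a}(u)}\,du=\frac{\tilde a^2}{\sigma\sqrt{2\tilde a^2-\sigma^2}}\exp\Big(\frac{s^2}{2\tilde a^2-\sigma^2}\Big)\le Ca\sqrt n.$$

The $\chi^2$ divergence in coordinate $k$ is therefore at most $C\pi^2a\sqrt n+C(s_k+\beta_{ik})^2/a^2$. Summing over $k$ and using data processing gives

$$\log\big(1+\chi^2(\tilde P_i\|\tilde P_0)\big)\le C\big(\sqrt{n/n_*}+c_1^2\big)\log p\le\tfrac12\log|H|,$$

provided $c$ and $c_1$ are small. By the Cauchy–Schwarz inequality, $\tilde P_i(E)\le|H|^{1/4}\tilde P_0(E)^{1/2}$. With (A.12), this proves (A.10).

*(d) From selection to testing.* Let $\gamma=\tau/4\ge c_1\rho/8$. Flag a pair $\{k,l\}$ if it is not selected and $|\hat S_{kl}-\lambda_k'\lambda_l|>2\gamma$. Let $E_i$ be the event that at least two pairs are flagged and every flagged pair contains $i$.

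These events are disjoint, so $P_0(E_i)\le1/|H|$ for some $i\in H$. For this $i$, (A.10) gives $P_i(E_i)\le1/5+o(1)$.

Under $P_i$, two further events have probability $1-o(1)$. First, $\|\hat S-\Sigma_0\|_{\max}<\gamma$, since $\rho\ge C\delta_n$. Second, at least two indices $k\ne i$ have $N_{ik}=0$ and $s_k=\tau$, since $z\ge\log p$.

On these events, a $\gamma$-correct rule flags those two pairs and flags no pair that avoids $i$. So $E_i$ occurs. The rule is therefore $\gamma$-correct with probability at most $1/5+o(1)\le1/4$ under $P_i$, and hence under some fixed value of $D$. $\square$

**Proof of Corollary 4.2.** On the event of Theorem 3.3, thresholding removes every true zero and keeps every entry with $|N_{kl}|>2C_0\delta_n$. It leaves an error of at most $2C_0\delta_n$ in each entry of the support. This gives the first assertions.

Since $f_{kl}\le1/a$, the expected number of pairs with $0<|N_{kl}|\le2C_0\delta_n$ is at most $4C_0\delta_n\mathbb E[k_0]/a$. Markov's inequality gives the last assertion. $\square$
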